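# Exact Density-Based Clustering at a Randomly Perturbed Radius

Claude

*Autonomous unpublished manuscript*

Density-based clustering groups $n$ points of $\mathbb{R}^d$ according to a radius $\delta$ and a density threshold $\tau$. For unrestricted $\tau$, the best known exact algorithms count the points of every $\delta$-neighborhood and need about $n^{2-2/(d+1)}$ time. We show that much less time suffices at most radii. Fix $d\ge2$, take any real input points and any $\tau$, and draw $\delta$ uniformly from an interval $[\delta_0,2\delta_0]$. We compute the exact Euclidean clustering on a real RAM in $O(n\log n)$ expected time in the plane, and in $O(n^{2-4/(d+2)+\nu})$ expected time for every $d$ and every fixed $\nu>0$. A third algorithm takes $n^{2-\Omega(1/\sqrt{d\log d})}$ expected time, so the saving in the exponent is no longer of order $1/d$. The algorithms never err, and they allow polynomially bounded nonnegative integer weights. The time bounds are averages over the radius and are not claimed for each individual radius. Indeed, we show that clustering at a prescribed radius in the plane is as hard as Hopcroft's problem with rational input.

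*Keywords*: Density-based clustering; DBSCAN; range counting; smoothed analysis; polynomial method; matrix multiplication.

## 1. Introduction

Density-based clustering, introduced in its usual form by Ester et al. [14], treats crowded regions of a data set as clusters and discards the rest as noise. We use the formulation of Chen, Smid, and Xu [12]. The input is a set $S$ of $n$ points in $\mathbb{R}^d$, a radius $\delta$, and a threshold $\tau$. Each point $p$ has a nonnegative integer weight $w(p)\le n^{O(1)}$, and the unweighted problem is the case $w\equiv1$. Let $N_\rho(q)$ be the closed Euclidean ball of radius $\rho$ around $q$.

(1) A point $p\in S$ is *dense* if $w(S\cap N_\delta(p))\ge\tau$. We write $D_\delta$ for the set of dense points.

(2) The graph $G_\delta$ joins two points of $S$ if their distance is at most $\delta$ and at least one of them is dense.

(3) A *cluster* is a connected component of $G_\delta$ containing a dense point. All other points are *noise*.

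(4) The *density-based clustering (DBC) problem* asks for the clusters and the noise.

Chen, Smid, and Xu sought running times that do not depend on how the data are distributed. They obtained $O(n\log n+n/\epsilon^{d-1})$ time when distances within a factor $1\pm\epsilon$ of $\delta$ may be misjudged. Their exact Euclidean algorithm takes $O(n^{2-2/(d+2)}\operatorname{polylog}n)$ time.

Later exact algorithms concentrate on constant $\tau$. In that case $O(n\log n)$ time suffices in the plane [9], and Gan and Tao [15] reduce the problem in higher dimensions to bichromatic closest pairs (see also [18] for recent progress in $\mathbb{R}^3$). For unrestricted $\tau$, even finding the dense points is a range counting problem. The best bound we know is $O(n^{2-2/(d+1)+\nu})$, from semialgebraic range searching [1,2,3]. This exponent matches Chazelle's semigroup lower bound for off-line simplex range searching [11]. Running times of the form $n^{2-\Theta(1/d)}$ are shared by several related problems [16].

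We keep the data arbitrary and the output exact, and randomize only the radius. Choose the unit of length so that $1\le\delta\le2$. A random radius is *$K$-smooth* if it falls into any interval of length $\ell\ge1/n$ with probability at most $K\ell$. Thus $K\ge1$, and the uniform radius has $K=1$. The points, weights, and threshold are fixed before $\delta$ is drawn. We prove the following results.

- An exact algorithm for $d=2$ with expected time $O(Kn\log n)$. The previous exponent was $4/3$.
- An exact algorithm for every $d\ge2$ with expected time $O(Kn^{2-4/(d+2)+\nu})$. In $\mathbb{R}^3$ the exponent drops from $3/2$ to $6/5$.
- An exact algorithm for every $d\ge2$ with expected time $O(Kn^{2-\beta})$, where $\beta=1/(2000\sqrt{d\lceil\log d\rceil})$.
- For any prescribed $\delta$ and any $0<\eta\le1$, the same bounds with $K=2/\eta$ for computing the exact clustering at some radius in $[\delta,(1+\eta)\delta]$.
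- A reduction from Hopcroft's problem with rational input to planar DBC at a prescribed radius.

The first algorithm is simple. The third beats the second only for extremely large $d$, and its interest lies in the order of $\beta$. We do not improve the worst-case bound for a prescribed radius.

The algorithms raise the working precision only for decisions that are still open. This idea comes from smoothed analysis [17], in particular from the adaptive rounding of Beier and Vöcking [8]. The third algorithm also follows the polynomial method of Alman and Williams [5] (see also [4,6]). That method approximates a function of a concentrated sum by a low-degree polynomial and evaluates it on groups of points by matrix multiplication. Here we obtain such a sum from Euclidean distances, by randomly rounding Fourier phases digit by digit.

We work on a real RAM with the floor function and random bits. Logarithms are binary, and $\nu>0$ is an arbitrarily small constant. Hidden constants may depend on $d$, $\nu$, and the exponent bounding the weights, but not on $K$.

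Section 2 describes the general algorithm. Section 3 implements it with geometric tools, and Section 4 with matrix multiplication. Section 5 collects the time bounds and treats prescribed radii.

## 2. Main Ideas and Algorithm Overview

Cover $\mathbb{R}^d$ by a fixed grid of half-open cubes of side $1/d$, and call a cube containing a point of $S$ a *cell*. Two points in the same cell are at distance at most $1\le\delta$. Two cells are *neighbors* if their distance is at most $3$, so each cell has $O(1)$ neighbors, including itself. The cells and their neighbor lists are found in $O(n\log n)$ time by sorting. They do not depend on $\delta$.

We reduce clustering to $O(n)$ *tests*. A test consists of a function $f(\delta,\rho)$ and a threshold $\theta$, and it is *positive* if $f(\delta,\delta)\ge\theta$. There are two kinds.

- The *density test* of a point $q\in S$ has $f(\delta,\rho)=w(S\cap N_\rho(q))$ and $\theta=\tau$.
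- For $q\in S$ and a neighbor $C$ of the cell of $q$, the *link test* $(q,C)$ has $f(\delta,\rho)=|D_\delta\cap C\cap N_\rho(q)|$ and $\theta=1$.

Since the weights are nonnegative, $D_\delta$ grows with $\delta$. Hence every $f$ is nondecreasing in both arguments.

For $0<\epsilon\le1/2$, an *$\epsilon$-bracket* for a test is a pair $(L,U)$ with
$$f(\delta,\delta-\epsilon)\le L\le f(\delta,\delta)\le U\le f(\delta,\delta+\epsilon).$$
The general algorithm uses a sequence of precisions $\epsilon_1>\dots>\epsilon_I$.

(1) Compute the cells and their neighbors.

(2) Decide the density tests, and thereby $D_\delta$, as follows.

- (a) For $i=1,\dots,I$, compute an $\epsilon_i$-bracket for each undecided test. Declare the test positive if $L\ge\theta$, and negative if $U<\theta$.
- (b) Evaluate the remaining tests exactly.

(3) Decide the link tests in the same way.

(4) Form the bipartite graph $H$ on points and cells that joins $q$ to $C$ when $(q,C)$ is positive. For each component of $H$ that has an edge, output its points as a cluster. Output the isolated points as noise.

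Every test is decided correctly, by the definition of a bracket. To verify Step 4, take an edge $pq$ of $G_\delta$, where $p$ is dense and lies in the cell $C$. Both $(p,C)$ and $(q,C)$ are positive, so $p$ and $q$ are connected in $H$.

Conversely, suppose $q$ and $q'$ are both adjacent to $C$ in $H$. Then $C$ contains dense points $p,p'$ within distance $\delta$ of $q,q'$, respectively. Consecutive members of $q,p,p',q'$ are equal or adjacent in $G_\delta$. So the two graphs connect the same pairs of points.

Finally, a component of $H$ has an edge exactly when it contains a dense point. This proves the following.

**Lemma 1.** *The general algorithm outputs the exact clustering for every $\delta\in[1,2]$. Steps 1 and 4 take $O(n\log n)$ time.*

In the original DBSCAN definition [14], a point that is not dense does not merge clusters. For that version, Step 4 forms components using only the edges at dense points. It then attaches each other point to the components to which it is linked. The time bounds are unchanged.

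We next bound the number of tests that survive a round. Call a test *$\epsilon$-critical at $\delta$* if
$$f(\delta,\delta-\epsilon)<\theta\le f(\delta,\delta+\epsilon),$$
and let $m(\epsilon)$ be the number of such tests. If an $\epsilon$-bracket fails to decide a test, then $L<\theta\le U$, so the test is $\epsilon$-critical.

**Lemma 2.** *If $\delta$ is $K$-smooth and $1/(2n)\le\epsilon\le1/2$, then $\mathbb{E}\,m(\epsilon)=O(K\epsilon n)$.*

**Proof.** Suppose one test is $\epsilon$-critical at both $\delta_1$ and $\delta_2$, where $\delta_2\ge\delta_1+2\epsilon$. Monotonicity in both arguments gives
$$\theta>f(\delta_2,\delta_2-\epsilon)\ge f(\delta_1,\delta_1+\epsilon)\ge\theta,$$
a contradiction. The radii at which the test is critical therefore lie in one interval of length $2\epsilon$, which has probability at most $2K\epsilon$. Now sum over the $O(n)$ tests. □

## 3. Geometric Implementations of the Algorithm

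### 3.1. *The Plane*

We use the following result of Arya and Mount [7]. A weighted set $A$ of $a$ points in $\mathbb{R}^2$ can be preprocessed in $O(a\log a)$ time. Then, given $q$, $\rho$, and $\epsilon'\in(0,1)$, a value between $w(A\cap N_{(1-\epsilon')\rho}(q))$ and $w(A\cap N_{(1+\epsilon')\rho}(q))$ can be found in $O(\log a+1/\epsilon')$ time.

We build this structure for $S$ in Step 2, and for each set $D_\delta\cap C$ in Step 3. This takes $O(n\log n)$ time in total. Two queries, with $\rho=\delta\mp\epsilon/2$ and $\epsilon'=\epsilon/6$, give an $\epsilon$-bracket, because $\epsilon'\rho\le\epsilon/2$.

Let $\epsilon_i=2^{-i}$ and $I=\lceil\log n\rceil$. Round $1$ handles $O(n)$ tests, and round $i\ge2$ handles at most $m(\epsilon_{i-1})$. By Lemma 2, all rounds together take expected time
$$O\Big(\sum_{i=1}^{I}Kn\,2^{-i}(\log n+2^i)\Big)=O(Kn\log n).$$
In expectation $O(K)$ tests remain, and we evaluate each by scanning $S$.

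**Lemma 3.** *For $d=2$ and a $K$-smooth radius, the DBC problem can be solved in $O(Kn\log n)$ expected time.*

### 3.2. *Batches and Rounding*

In higher dimensions we process many tests together. Suppose $m$ tests are undecided. For each ordered pair $(C,C')$ of neighboring cells, we form a *batch* $(A,B)$.

- The data set $A$ is $S\cap C$ in Step 2, and $D_\delta\cap C$ with unit weights in Step 3.
- The query set $B$ consists of the points $q\in C'$ whose density test (in Step 2) or link test $(q,C)$ (in Step 3) is undecided.

Writing $a=|A|$ and $b=|B|$, and summing over all batches, we have
$$\sum a=O(n),\qquad \sum b=O(m),\qquad \sum\sqrt{ab}=O(\sqrt{nm}).\tag{1}$$
The last bound follows from the Cauchy–Schwarz inequality.

Brackets add over disjoint data sets, and points of non-neighboring cells are more than $3>\delta+\epsilon$ apart. It therefore suffices to compute brackets within each batch.

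Each batch lies in a cube of side $4$. Suppose we move each of its points by at most $\epsilon/4$. Distances then change by at most $\epsilon/2$. Hence *the exact sums for the moved points, at radii $\delta-\epsilon/2$ and $\delta+\epsilon/2$, form an $\epsilon$-bracket.*

### 3.3. *Any Fixed Dimension*

We have two ways to process a batch. The first is exact semialgebraic range searching. Given $a$ weighted points and $b$ congruent balls in $\mathbb{R}^d$, the total weight in each ball can be found in expected time
$$O\big((ab)^{d/(d+1)+\nu}+(a+b)^{1+\nu}\big).\tag{2}$$
This is the trade-off between [3] and [2], given in the appendix of [1], for objects and ranges with $d$ degrees of freedom each. As usual, it assumes that roots of constant-degree polynomials can be computed in constant time.

The second way rounds the batch to a lattice of spacing $\epsilon/(4d)$, which moves each point by at most $\epsilon/4$. There are $O(\epsilon^{-d})$ relevant lattice points. The sums in all balls of one radius form the convolution of the array of weights with the indicator of a ball. Two fast convolutions thus give all brackets in $O(a+b+\epsilon^{-d}\operatorname{polylog}n)$ time.

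We use the cheaper method for each batch. A minimum is at most any weighted geometric mean, so
$$\min\{\epsilon^{-d},(ab)^{d/(d+1)}\}\le(\epsilon^{-d})^{\frac{d-1}{2d}}\big((ab)^{d/(d+1)}\big)^{\frac{d+1}{2d}}=\epsilon^{-(d-1)/2}\sqrt{ab}.$$
By (1), a round with $m$ tests costs $n^{O(\nu)}\big(n+\epsilon^{-(d-1)/2}\sqrt{nm}\big)$.

Let $\epsilon_i=2^{-i}$ and $I=\lceil\frac{2}{d+2}\log n\rceil$. In round $i$, Lemma 2 and Jensen's inequality give $\mathbb{E}\sqrt m=O(\sqrt{Kn\epsilon_i})$. The expected cost of the round is therefore at most
$$Kn^{1+O(\nu)}\epsilon_i^{-(d-2)/2}\le Kn^{2d/(d+2)+O(\nu)}.$$

We evaluate the $m\le m(\epsilon_I)$ surviving tests by (2). Since $2d/(d+1)\ge1$, (1) gives
$$\sum(ab)^{d/(d+1)}\le\Big(\sum\sqrt{ab}\Big)^{2d/(d+1)}=O\big((nm)^{d/(d+1)}\big).$$
By Lemma 2 and concavity, the expectation of this quantity is
$$O\big((Kn^2\epsilon_I)^{d/(d+1)}\big)=O\big(Kn^{2d/(d+2)}\big).$$
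Summing over the $O(\log n)$ rounds and rescaling $\nu$, we obtain the following.

**Lemma 4.** *For fixed $d\ge2$ and a $K$-smooth radius, the DBC problem can be solved in $O(Kn^{2-4/(d+2)+\nu})$ expected time.*

## 5-free Overview of the Algebraic Approach

The convolution in Section 3.3 pays for all $\epsilon^{-d}$ lattice points. Section 4 replaces it by a matrix product of inner dimension $(1/\epsilon)^{O(\sqrt{d\log d})}$.

## 4. An Algebraic Implementation for Large Dimensions

Let $N$ be sufficiently large in terms of $d$, and put $g=\lceil\log d\rceil$. Let $t$ be the largest multiple of $g$ not exceeding $(\log N)/(1500\sqrt{dg})$. Define
$$s=2^t,\qquad Q=2^{5t},\qquad R=3t\sqrt{d/g},\qquad r=2t\big\lceil60\sqrt{d/g}\big\rceil .$$
Then $r$ is even. Since $d\ge g$, we have $120t\le40R\le r\le122\,t\sqrt{d/g}$.

In Sections 4.1 and 4.2, $A$ and $B$ are multisets of at most $N$ points of $\{0,\dots,s^2-1\}^d$, and a real number $T$ is given. For each $q\in B$, we want the number of $p\in A$ with $\|p-q\|^2\le T$.

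### 4.1. *A Low-Rank Formula for Balls*

All squared distances are integers below $ds^4\le Q$. Let $F$ be the indicator of $\{z\le T\}$ on $\{0,\dots,Q-1\}$, and write $\mathrm{e}(z)=\exp(2\pi iz)$. The discrete Fourier expansion of $F$ has coefficients $c_\xi$ with $|c_\xi|\le1$, and it gives
$$F(\|p-q\|^2)=\sum_{\xi=0}^{Q-1}c_\xi\;\mathrm{e}\Big(\frac{\xi\|p\|^2}{Q}\Big)\,\mathrm{e}\Big(\frac{\xi\|q\|^2}{Q}\Big)\,\mathrm{e}\Big(\frac{-2\xi\langle p,q\rangle}{Q}\Big).\tag{3}$$
Only the last factor couples $p$ and $q$. Its argument is large, but it matters only modulo $1$. We replace it by a congruent number that is usually small.

Write the coordinates of $p$ in base $2^g$. This gives $u=2dt/g$ digits $p[1],\dots,p[u]$, and
$$p=\sum_{j=1}^{u}p[j]\,h_j,$$
where each $h_j$ is a fixed power of $2^g$ times a coordinate unit vector. For $0\le v<2^g$, let $x_{j,v}(p)$ be $1$ if $p[j]=v$, and $0$ otherwise. There are $k=u2^g\le4d^2t$ such variables.

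For each $q$, $\xi$, $j$, and $v$, let $\varphi$ be the fractional part of $-2\xi v\langle h_j,q\rangle/Q$. Independently choose
$$y^{q,\xi}_{j,v}=\begin{cases}\varphi-1&\text{with probability }\varphi,\\ \varphi&\text{otherwise.}\end{cases}$$
This choice takes $5t$ random bits, and its mean is zero. Put
$$Z_\xi(p,q)=\sum_{j,v}x_{j,v}(p)\,y^{q,\xi}_{j,v}.$$
For every outcome, $Z_\xi(p,q)\equiv-2\xi\langle p,q\rangle/Q\pmod 1$.

For fixed $p$, $q$, and $\xi$, the number $Z_\xi(p,q)$ is a sum of $u$ independent variables of mean zero, each confined to an interval of length $1$. Hoeffding's inequality yields
$$\Pr\big[|Z_\xi(p,q)|>R\big]\le2\exp(-2R^2/u)=2e^{-9t}.\tag{4}$$

We now replace the last factor of (3) by a Taylor polynomial. Define
$$\Phi(p,q)=\sum_\xi c_\xi\;\mathrm{e}\Big(\frac{\xi\|p\|^2}{Q}\Big)\,\mathrm{e}\Big(\frac{\xi\|q\|^2}{Q}\Big)\sum_{l<r}\frac{(2\pi iZ_\xi(p,q))^l}{l!},$$
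$$\Psi(p,q)=\sum_\xi\frac{(7Z_\xi(p,q))^r}{r!}.$$
The function $\Psi$ serves as a computable certificate for the error of $\Phi$.

**Lemma 5.** *Let $A'\subseteq A$ have at most $s$ points, and let $q\in B$.*

*(a) For every outcome, the number of $p\in A'$ with $\|p-q\|^2\le T$ differs from $\sum_{p\in A'}\Phi(p,q)$ by at most $\sum_{p\in A'}\Psi(p,q)$.*

*(b) With probability at least $1-1/s$, we have $\sum_{p\in A'}\Psi(p,q)\le1/8$.*

*(c) Each of $\Phi$ and $\Psi$ is an inner product of a vector depending only on $p$ and a vector depending only on $q$ and its random choices. These vectors have length at most $N^{0.166}$, and each can be formed with $O(N^{0.166}\operatorname{polylog}N)$ arithmetic operations from $\pi$, the $c_\xi$, and the $Q$-th roots of unity.*

**Proof.** (a) For real $z$, Taylor's theorem gives $|e^{iz}-\sum_{l<r}(iz)^l/l!|\le|z|^r/r!$. Apply this to (3) with $z=2\pi Z_\xi$. The claim follows because $|c_\xi|\le1$, $2\pi<7$, and $r$ is even.

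(b) There are at most $sQ=2^{6t}$ pairs $(p,\xi)$. By (4), all of them satisfy $|Z_\xi|\le R$, except with probability at most $2\cdot2^{6t}e^{-9t}\le1/s$. In that event each term of $\Psi$ is at most $(7eR/r)^r\le2^{-r}$. The total is at most $2^{6t-r}\le1/8$.

(c) For fixed $q$ and $\xi$, both expressions involve a polynomial of degree at most $r$ in the $k$ Boolean variables $x_{j,v}(p)$. Using $x^2=x$, we make it multilinear. The number of possible monomials is $\Lambda=\sum_{l\le r}\binom kl$.

If $r\le k$, then $\Lambda\le(ek/r)^r\le d^{2r}$, since $k\le4d^2t$ and $r\ge120t$. If $r>k$, then $\Lambda\le2^r\le d^{2r}$. In both cases,
$$\log(Q\Lambda)\le5t+2gr\le248\,t\sqrt{dg}\le0.166\log N.$$

Index the vectors by pairs consisting of a frequency $\xi$ and a monomial. The entry for $p$ is the value of the monomial, multiplied in the case of $\Phi$ by $\mathrm{e}(\xi\|p\|^2/Q)$. The entry for $q$ is the coefficient of the monomial, multiplied in the case of $\Phi$ by $c_\xi\,\mathrm{e}(\xi\|q\|^2/Q)$.

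The coefficients are obtained by multiplying $r$ times by the linear form $Z_\xi$. Since $k,r=O(\log N)$, this takes $O(\Lambda\operatorname{polylog}N)$ operations for each $\xi$. □

### 4.2. *Evaluating the Formula*

We use Coppersmith's theorem [13]: an $M\times\lfloor M^{0.17}\rfloor$ matrix and an $\lfloor M^{0.17}\rfloor\times M$ matrix can be multiplied with $O(M^{2+\nu})$ arithmetic operations. Let $M=\lceil N/s\rceil$. Since $s\le N^{1/2000}$, we have $N^{0.166}\le M^{0.17}$.

(1) Split $A$ into at most $M$ groups of at most $s$ points each. For each group, add up the vectors of its points from Lemma 5(c).

(2) Split $B$ into at most $s$ parts of at most $M$ points each. With two matrix products per part, compute $\sum_{p\in A'}\Phi(p,q)$ and $\sum_{p\in A'}\Psi(p,q)$ for every group $A'$ and every $q\in B$.

(3) If the second sum is at most $1/8$, round the real part of the first to the nearest integer. Otherwise, find the count for $(A',q)$ by scanning $A'$.

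(4) For each $q$, add the counts over all groups.

The vectors for $\Psi$ are rational and are computed exactly. Those for $\Phi$ need only be approximated. Their entries for $p$ have modulus at most $1$. Their entries for $q$ have modulus at most $\sum_l(2\pi k)^l/l!\le e^{2\pi k}=N^{O(1)}$.

Consequently, $O(\log N)$ correct bits of $\pi$, of the roots of unity, and of the $c_\xi$ make every group sum accurate to within $1/8$. These constants take $O(Q^2\operatorname{polylog}N)$ time to compute. By Lemma 5(a), each value rounded in Step 3 is then within $1/4$ of the true count, so the output is always correct.

Forming the vectors takes $O(N^{1.17})$ time. The products take $O(sM^{2+\nu})=O(N^{2+\nu}/s)$ time. A scan costs $O(s)$, and by Lemma 5(b) it occurs with probability at most $1/s$. So Step 3 takes $O(NM)$ expected time.

**Lemma 6.** *For multisets $A,B$ of at most $N$ points in $\{0,\dots,s^2-1\}^d$, the counts $|\{p\in A:\|p-q\|^2\le T\}|$, for all $q\in B$, can be computed exactly in $O(N^{2+\nu}/s)$ expected time.*

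### 4.3. *The Resulting DBC Algorithm*

Take $N=\lceil n^{0.9}\rceil$, so that $s=\Theta(n^{0.0006/\sqrt{dg}})$. We run the general algorithm with a single round, at precision $\epsilon=1/s$.

Batches with $a,b<N$ are solved by brute force. By (1), this takes $O(nN)=O(n^{1.9})$ time in total.

There are $O(n/N)$ other batches. Enclose each in a half-open cube of side $5$, and round its points down to a lattice of spacing $5/s^2$. For large $n$, each point moves by at most $5\sqrt d/s^2\le\epsilon/4$. After translating and scaling, the points lie in $\{0,\dots,s^2-1\}^d$.

Split the data and the queries of each such batch into pieces of at most $N$ points. By (1), the total number of pairs of pieces is at most
$$\sum(a/N+1)(b/N+1)=O\big((n/N)^2\big).$$
Apply Lemma 6 to each pair at the two radii $\delta\pm\epsilon/2$. For weights, apply it separately to each of the $O(\log n)$ bit positions, keeping the data points whose weight has that bit set. By Section 3.2, this gives all the brackets, in $O(n^{2+\nu}(\log n)/s)$ expected time.

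By Lemma 2, the expected number of surviving tests is $O(Kn/s)$. Scanning $S$ for each of them costs $O(Kn^2/s)$ in total. Choosing $\nu<0.0001/\sqrt{dg}$ completes the analysis.

**Lemma 7.** *For fixed $d\ge2$ and a $K$-smooth radius, the DBC problem can be solved in $O(Kn^{2-\beta})$ expected time, where $\beta=1/(2000\sqrt{d\lceil\log d\rceil})$.*

## 5. Time Bounds for Random and Prescribed Radii

### 5.1. *The Final Time Bounds*

Lemmas 1, 3, 4, and 7 together give our main result.

**Theorem 1.** *Fix $d\ge2$ and $\nu>0$. Let $S$ be any set of $n$ points in $\mathbb{R}^d$ with polynomially bounded nonnegative integer weights, and let $\tau$ be any threshold. For a $K$-smooth random radius $\delta\in[1,2]$, the exact Euclidean density-based clustering can be computed in expected time $O(K\,T(n))$, where $T(n)$ is any of the following:*

*(1) $n\log n$, if $d=2$;*

*(2) $n^{2-4/(d+2)+\nu}$;*

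*(3) $n^{2-1/(2000\sqrt{d\lceil\log d\rceil})}$.*

*The output is correct for every radius and every outcome of the algorithm's random choices.*

Applying Markov's inequality to the uniform radius gives a statement about individual radii.

Next, suppose $\delta$ is prescribed, and scale it to $1$. Let $M'\ge n$ be a power of two, and choose $\delta'$ uniformly from $\{1+i\eta/M':0\le i<M'\}$. An interval of length $\ell\ge1/n$ receives probability at most $\ell/\eta+1/n\le2\ell/\eta$. So $\delta'$ is $(2/\eta)$-smooth.

**Corollary 1.** *Let $S$, $\tau$, and $T(n)$ be as in Theorem 1.*

*(a) For every $\lambda\ge1$, the expected running time is $O(\lambda T(n))$ at all radii in $[1,2]$ outside a set of measure at most $1/\lambda$. This set depends on the input.*

*(b) Given any $\delta>0$ and $0<\eta\le1$, one can compute a radius $\delta'\in[\delta,(1+\eta)\delta]$ and the exact clustering at $\delta'$ in $O(T(n)/\eta)$ expected time.*

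Part (b) is a stronger guarantee than the fuzzy one of [12]. There, each pair of points at distance near $\delta$ may be judged separately, so the output need not be the clustering at any single radius.

### 5.2. *Hardness of a Prescribed Radius*

Hopcroft's problem asks whether any of $n$ given points lies on any of $n$ given lines. The best known exponent for it is $4/3$ [10]. Gan and Tao [15] related it to clustering in dimension at least five. With a large threshold, two dimensions are enough.

**Theorem 2.** *Hopcroft's problem for $n$ points and $n$ nonvertical lines, given by rationals with polynomially bounded numerators and denominators, reduces in $O(n)$ time to unweighted planar DBC on $3n$ points with $\delta=1$.*

**Proof.** Write the lines as $y=ax+b$, and let $W\ge1$ bound all numerators and denominators in absolute value. For a point $(x,y)$ and a line, the number $\Delta=y-ax-b$ is either zero or at least $\sigma=W^{-4}$ in absolute value.

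Put $\mu=\sigma/(15W^4)$. Map each point $(x,y)$ to $P=(\mu^2x,\mu^3y)$, and map each line to the two centers
$$C^\pm=\big(\mp\mu a,\ \pm(1-\mu^2a^2/2)+\mu^3(b\mp\sigma/2)\big).$$
Expanding the squares gives
$$\|P-C^\pm\|^2-1=2\mu^3(\mp\Delta-\sigma/2)+E^\pm,\qquad 0\le E^\pm\le14\mu^4W^4<\mu^3\sigma .$$
So $P$ is within distance $1$ of both centers if $\Delta=0$, and of exactly one of them otherwise.

The $n$ points $P$ are all within distance $1$ of each other. The neighborhood of $P$ therefore contains $2n$ points, plus one for each line through $(x,y)$. Every center $C^+$ is more than $1$ away from every center $C^-$, so the neighborhood of a center contains at most $2n$ points. With $\tau=2n+1$, a cluster exists if and only if there is an incidence. □

Thus Theorem 1(1) cannot be extended to every radius without a near-linear algorithm for this form of Hopcroft's problem. We leave open whether the exponent $2-2/(d+1)$ can be improved for large $d$ at every radius.
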